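\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\bw{\mathbf{w}}
\def\bb{\mathbf{b}}
\def\bm{\mathbf{m}}

\begin{document}
\title{A short proof of universal derivative approximation by neural networks invariant under a finite group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A neural network used to solve a partial differential equation (PDE) has to approximate the derivatives of the solution as well as its values. Zhang, Li and Guo built a symmetry-enhanced deep neural network (sDNN) which is invariant under a finite, possibly nonlinear, group action, and derived its universal approximation property from Pinkus's theorem on derivative approximation and the multivariate Fa\`a di Bruno formula. We give a short proof which uses neither result. A functional that annihilates the networks is applied to translates of the target function itself, and one change of variables shows that the result is zero. No derivative is estimated, and Pinkus's theorem comes out as the case of the trivial group. The proof covers every case reached by the original argument, and it needs less smoothness for affine and coordinatewise actions. An example shows that a smoothness assumption used tacitly in the original argument cannot be omitted for general actions.

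\section{Introduction}
Physics-informed neural networks solve a PDE by minimizing its residual \cite{pinn}, so their justification requires the simultaneous approximation of a function and its derivatives. For solutions with a finite symmetry group, Zhang, Li and Guo \cite{zlg} proposed the sDNN and supported it with two theorems. The architecture is invariant \cite[Theorem 3.1]{zlg}, and one hidden layer suffices to approximate an invariant function together with its derivatives \cite[Theorem 3.6]{zlg}. The first is an instance of the equivariance of group convolutions \cite{cw}. The second is the substantial one, and three lines of earlier work bear on it.

\emph{Group averaging.} Yarotsky \cite[Proposition 2.1]{yar} obtained uniform approximation under a linear action by averaging an ordinary network over the group; see also \cite[Theorem 3.1]{rav}. The proof in \cite{zlg} follows this plan. It takes the ordinary network from Pinkus's theorem \cite[Theorem 4.1]{pin}, and bounds the derivatives of the averaged error by the Fa\`a di Bruno formula \cite{cs}.

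\emph{Polynomial approximation.} Leshno, Lin, Pinkus and Schocken \cite{llps} treated continuous non-polynomial activations by smoothing the activation and differentiating in the weight, which produces monomials; related arguments appear in \cite{hor93,mha}. Pinkus \cite{pin} reached derivatives by approximating the target by polynomials in a norm that includes derivatives, splitting these into ridge polynomials, and solving a univariate problem in the corresponding norm.

\emph{Duality.} Cybenko \cite{cyb} proved density by means of the Hahn--Banach and Riesz theorems. Hornik \cite{hor91} extended this method to derivatives, for bounded activations, by mollifying the annihilating functional and passing to the limit. Neufeld and Schmocker \cite{ns} combined duality with a Tauberian theorem to handle non-polynomial activations of polynomial growth.

Whichever of these ingredients are chosen, the resulting proof of the invariant theorem has three stages: uniform approximation, its upgrade to derivatives, and the transfer of the error through the group action. The contribution of this note is to replace the last two stages by a single identity, Eq.~(\ref{key}) below, which expresses the commutativity of convolution. The closest earlier argument is Hornik's \cite{hor91}. The difference is that we convolve the functional with the target function in place of a mollifier. The number that has to vanish is then the value of a continuous function at the origin, and there is no limit to take and no error to transfer. The first stage is the short Lemma \ref{moment}, a dual form of the argument of \cite{llps}. We claim no novelty for that lemma or for the invariance proof, and include both so that the account is complete. Besides calculus and Fubini's theorem, we use only the Hahn--Banach and Riesz theorems and the Weierstrass theorem on uniform approximation by polynomials.

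Section 2 fixes the setting and explains which smoothness has to be assumed. Section 3 proves the two theorems. Section 4 applies them to the groups considered in \cite{zlg}, and Section 5 concludes.

\section{Problem formulation}
\subsection{Function spaces and networks}
Let $\Omega\subset\R^p$ be open. Let $I\subset\mathbb{N}^p$ be a finite nonempty set of multi-indices such that $k\in I$ and $\beta\le k$ (componentwise) imply $\beta\in I$, and put $r=\max_{k\in I}|k|$. We write $\C^I(\Omega)$ for the real functions whose partial derivatives $\D^k$, $k\in I$, exist and are continuous. The choice $I=\{k:|k|\le r\}$ gives the usual space $\C^r$. The choice $I=\{k:k\le\bm\}$, $\Omega=\R^p$ gives the space $\C^{\bm}(\R^p)$ of \cite{zlg}, and then $r=|\bm|$.

Let a finite group $G$ of order $n$, with identity $e$, act on $\Omega$. A function $f$ is \emph{$G$-invariant} if $f(gx)=f(x)$ for all $g\in G$ and $x\in\Omega$. For an activation $\sigma:\R\to\R$, set
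\[
N_{w,b}(x)=\sum_{g\in G}\sigma(w\cdot gx+b),\qquad w\in\R^p,\ b\in\R.
\]
An sDNN with one hidden layer is a function
\begin{equation}\label{shallow}
\widehat f(x)=\sum_{g\in G}\bw_2\,\sigma\big(\bw_1(gx)+\bb_1\big),
\end{equation}
where $\bw_1\in\R^{q\times p}$, $\bb_1\in\R^q$, $\bw_2\in\R^{1\times q}$, the width $q$ is arbitrary, and $\sigma$ acts entrywise. These functions are exactly the finite linear combinations of the $N_{w,b}$.

\subsection{Smoothness needed for a general action}\label{sec-ex}
As printed, \cite[Theorem 3.6]{zlg} assumes that $f$ and the components of each $g\in G$ lie in $\C^{\bm}(\R^p)$. Its proof uses two further assumptions. One is that $\sigma\in\C^r(\R)$ is not a polynomial, which is the hypothesis of Pinkus's theorem. The other is that $f\in\C^r$, because the Fa\`a di Bruno expansion there contains $\D^\lambda f$ for all $|\lambda|\le|\bm|$, and not only for $\lambda\le\bm$.

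Without the second assumption the statement is false. Take $p=2$, $\bm=(1,0)$ and, with the real cube root,
\[
g(x,t)=\big(-x,\ (x+t^{1/3})^3\big),\qquad f(x,t)=x+2t^{1/3}.
\]
Then $g^2=e$ and $f\circ g=f$. The function $f$ and both components of $g$ are polynomials in $x$ with coefficients continuous in $t$, so they lie in $\C^{\bm}(\R^2)$. For $G=\{e,g\}$ and any $\sigma\in\C^1(\R)$, the function
\[
N_{w,b}(x,0)=\sigma(w_1x+b)+\sigma(-w_1x+w_2x^3+b)
\]
has derivative zero at $x=0$. Hence $\partial_x\widehat f(0,0)=0$ for every network (\ref{shallow}), whereas $\partial_xf(0,0)=1$.

Theorem \ref{approx} therefore states the assumption $f\in\C^r$ explicitly for general actions, and dispenses with it for affine and coordinatewise ones. When $I=\{k:|k|\le r\}$ it is no additional assumption.

\section{Invariance and approximation under a finite group}
\subsection{Invariance of the architecture}
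Each hidden layer of an sDNN consists of $n$ blocks, which we label by the elements $a\in G$. With $L-1$ hidden layers, the blocks and the output are
\begin{equation}\label{deep}
\begin{aligned}
X^{(1)}_a(x)&=\sigma\big(\bw_1(ax)+\bb_1\big),\\
X^{(l)}_a(x)&=\sigma\Big(\sum_{c\in G}\bw_l^{(c)}X^{(l-1)}_{ca}(x)+\bb_l\Big),\qquad 1<l<L,\\
u(x)&=\bw_L\sum_{a\in G}X^{(L-1)}_a(x)+\bb_L.
\end{aligned}
\end{equation}
This is the network of \cite[Theorem 3.1]{zlg} written block by block: the Cayley-table permutation attached there to $a$ moves block $ca$ to position $c$. If $ax=T_ax$ for matrices $T_a$, the first layer has the weights $\bw_1T_a$, and (\ref{deep}) is the network of \cite[Corollary 3.2]{zlg}.

\begin{theorem}\label{invariance}
For every activation and all weights and biases, the output $u$ in (\ref{deep}) is $G$-invariant. In particular, so is every network (\ref{shallow}).
\end{theorem}

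\emph{Proof.} As in \cite{cw}, we have $X^{(l)}_a(gx)=X^{(l)}_{ag}(x)$ for all $a,g\in G$. For $l=1$ this is $a(gx)=(ag)x$, and it passes from $l-1$ to $l$ because $(ca)g=c(ag)$. Summing over $a$ at $l=L-1$ gives $u(gx)=u(x)$. \hfill$\square$

\subsection{Approximation of invariant functions and their derivatives}
The following lemma involves neither the group nor the set $I$.

\begin{lemma}\label{moment}
Let $\sigma:\R\to\R$ be continuous and not a polynomial, and let $\psi:\R^p\to\R$ be continuous with compact support. If
\begin{equation}\label{orth}
\int_{\R^p}\psi(y)\,\sigma(w\cdot y+b)\,dy=0\qquad\text{for all } w\in\R^p,\ b\in\R,
\end{equation}
then $\psi=0$.
\end{lemma}

\emph{Proof.} Take $\varphi\in\C_c^\infty(\R)$ with integral $1$. The functions $\sigma_\delta(t)=\int\sigma(t-\delta s)\varphi(s)\,ds$, $\delta>0$, are smooth and tend pointwise to $\sigma$ as $\delta\to0$. Averaging (\ref{orth}) over the bias shows that it also holds with $\sigma_\delta$ in place of $\sigma$. Applying $\D_w^\alpha$ at $w=0$ then gives
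\[
\sigma_\delta^{(|\alpha|)}(b)\int_{\R^p}\psi(y)\,y^\alpha\,dy=0\qquad\text{for all }\alpha\in\mathbb{N}^p,\ b\in\R,\ \delta>0.
\]
If the integral were nonzero for some $\alpha$, every $\sigma_\delta$ would be a polynomial of degree at most $|\alpha|$, and so would the pointwise limit $\sigma$. Thus $\psi$ is orthogonal to all polynomials. By the Weierstrass theorem, $\psi$ is a uniform limit of polynomials on its support, so $\int\psi^2=0$. \hfill$\square$

\medskip
Call a function $F(x,y)$ on $\Omega\times\R^p$ \emph{regular} if the derivatives $\D_x^kF$, $k\in I$, exist and are jointly continuous. If the components of $g$ lie in $\C^I(\Omega)$, then
\begin{equation}\label{chain}
v(gx-y)\ \text{ is regular for every } v\in\C^r(\R^p).
\end{equation}
Indeed, by induction with the first-order chain and product rules, $\D_x^k[v(gx-y)]$ is a polynomial in the functions $(\D^\lambda v)(gx-y)$, $|\lambda|\le|k|$, and the derivatives $\D^\beta$, $\beta\le k$, of the components of $g$. The form of this polynomial will play no role.

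\begin{theorem}\label{approx}
Let $\sigma\in\C^r(\R)$ be non-polynomial, let the components of every $g\in G$ lie in $\C^I(\Omega)$, and let $f\in\C^I(\Omega)$ be $G$-invariant. Assume one of the following:

1) $f\in\C^r(\Omega)$;

2) each $g\in G$ is either affine or coordinatewise, the latter meaning that the $i$-th component of $gx$ depends only on $x_i$, for every $i$.

\noindent Then for every compact $V\subset\Omega$ and every $\epsilon>0$ there is an sDNN $\widehat f$ of the form (\ref{shallow}) with
\[
|\D^kf(x)-\D^k\widehat f(x)|\le\epsilon\qquad\text{for all } x\in V,\ k\in I.
\]
\end{theorem}

\emph{Proof.} We give the argument under 1), and then check the one point that changes under 2).

$\bullet$ \emph{Case 1).} Suppose that the conclusion fails for some $V$ and $\epsilon$. Under the linear map $u\mapsto(\D^ku|_V)_{k\in I}$ from $\C^I(\Omega)$ to $\C(V)^I$, the image of $f$ then has positive distance from the subspace formed by the images of the networks. By the Hahn--Banach and Riesz theorems, there are finite signed Borel measures $\mu_k$ on $V$ such that the functional $\cL u=\sum_{k\in I}\int_V\D^ku\,d\mu_k$ satisfies
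\[
\cL f\ne0,\qquad \cL N_{w,b}=0\quad\text{for all } w,b.
\]

Choose $\chi\in\C_c^\infty(\Omega)$ equal to $1$ near the compact set $K=\bigcup_{g\in G}gV$, and extend $h=\chi f$ by zero to $\R^p$. Put
\[
H(x,y)=\sum_{g\in G}h(gx-y),\qquad \psi(y)=\cL\big[H(\cdot,y)\big].
\]
By (\ref{chain}), $H$ is regular, so $\psi$ is continuous. If $y\notin K-\operatorname{supp}h$, then $H(\cdot,y)=0$ near $V$, so $\psi$ has compact support. Since $f$ is invariant, $H(\cdot,0)=nf$ near $V$, so $\psi(0)=n\,\cL f\ne0$.

Substituting $z=gx-y$ in each term of $H$ gives, for all $x\in\Omega$,
\begin{equation}\label{key}
\int_{\R^p}H(x,y)\,\sigma(w\cdot y+b)\,dy=\int_{\R^p}h(z)\,N_{w,\,b-w\cdot z}(x)\,dz.
\end{equation}
Both integrands are regular, the second by (\ref{chain}) with $v(y)=\sigma(w\cdot y+b)$. For $x$ in a compact subset of $\Omega$, both vanish when the variable of integration is outside a fixed ball. Differentiation under the integral sign and Fubini's theorem therefore allow us to apply $\cL$ inside both integrals:
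\[
\int_{\R^p}\psi(y)\,\sigma(w\cdot y+b)\,dy=\int_{\R^p}h(z)\,\cL N_{w,\,b-w\cdot z}\,dz=0.
\]
Lemma \ref{moment} gives $\psi=0$, which contradicts $\psi(0)\ne0$.

$\bullet$ \emph{Case 2).} The assumption $f\in\C^r$ served only to show that each $h(gx-y)$ is regular. Now the product rule gives $h\in\C^I(\R^p)$. If $g$ is coordinatewise, differentiation in $x_i$ affects only the $i$-th argument of $h$, so the induction for (\ref{chain}) involves only $\D^\lambda h$ with $\lambda\le k$, and it still applies. If $gx=Ax+c$, then $A$ is invertible, because $g$ is a bijection of the open set $\Omega$. Regarding $g$ as an affine map of $\R^p$, we have $h(gx-y)=(h\circ g)(x-A^{-1}y)$. This is regular, since $h\circ g$ is the extension by zero of $(\chi\circ g)f$ and so lies in $\C^I(\R^p)$. \hfill$\square$

\medskip
With $\Omega=\R^p$ and $I=\{k:k\le\bm\}$, case 1) is \cite[Theorem 3.6]{zlg} with the assumptions used in its proof written out. With $I=\{k:|k|\le r\}$, it says that every invariant $\C^r$ function is approximable in $\C^r$ on compact sets, for every $\C^r$ action. With $G=\{e\}$, case 2) is the theorem of Pinkus \cite[Theorem 4.1]{pin}, so the argument above also proves the result from which \cite{zlg} starts.

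\section{Examples}
All the groups used in the experiments of \cite{zlg} fall under case 2) of Theorem \ref{approx}. For them, the target needs only those derivatives that are to be approximated.

$\bullet$ \emph{Affine actions.} These are $(x,t)\mapsto(-x,-t)$ for the advection equation, $(x,t)\mapsto(t,x)$ for the sine-Gordon equation, the dihedral group of order eight and its subgroups for the Poisson equation, and $(x,t)\mapsto(\lambda-x,\mu-t)$ for the nonlinear wave equation.

$\bullet$ \emph{A coordinatewise action.} The Korteweg--de Vries example uses $(x,t)\mapsto(1/x,1/t)$. This map is not defined on all of $\R^2$, as \cite[Theorem 3.6]{zlg} would require. Theorem \ref{approx} applies to it with $\Omega=(0,\infty)^2$.

The experiments use $\sigma=\tanh$ and three hidden layers, and the theorem covers these networks too. In (\ref{deep}), take each $\bw_l^{(e)}$ to be the identity matrix, $\bw_l^{(c)}=0$ for $c\ne e$, and $\bb_l=0$ for $l>1$. The result is (\ref{shallow}) with $\sigma$ replaced by the $(L-1)$-fold iterate of $\tanh$. This iterate is smooth, bounded and nonconstant, hence not a polynomial, so the conclusion holds at every depth.

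\section{Conclusion}
The invariance of the sDNN follows from associativity in the group, and its universal derivative approximation property follows from the commutativity of convolution together with Lemma \ref{moment}. The proof needs no density theorem in a norm involving derivatives, no decomposition into ridge polynomials, and no formula or bound for the derivatives of a composition. Like the original theorem, the result is qualitative and gives no bound on the width. The action in Section \ref{sec-ex} is not of class $\C^1$, and we have not determined whether $f\in\C^I$ suffices for every smooth nonlinear action.

\end{document}
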